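# Logarithmic Regret for Sparse Linear Quadratic Control

Claude

*Autonomous unpublished manuscript*

## Abstract

We study regret minimization in linear quadratic control when the state dimension $d$ is large and the system matrices $A$ and $B$ are unknown but sparse. Without structure, the optimal regret over $T$ rounds grows as $\sqrt T$, and the best previous bound for sparse systems is $\tilde O(d\sqrt T)$. We give a polynomial-time controller that screens the entries of $[A\ B]$ during a short excitation phase and then refits the model on closed-loop data. On bounded-degree networks satisfying a closed-loop restricted eigenvalue condition, its regret is $O(d(\log d+\log T))$, and we prove a matching lower bound. We also determine when structure makes logarithmic regret possible. For any affine side information, and for unknown sparsity patterns with a minimum signal, one linear-algebraic condition decides between $O(\log T)$ and $\Theta(\sqrt T)$. The controller attains the correct rate without knowing which case holds. If $A$ is invertible and $B$ is injective, then for almost all cost matrices, a sparsity pattern allows logarithmic regret exactly when no row of $[A\ B]$ has more than $d$ non-zero entries.

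## 1 Introduction

The adaptive linear quadratic regulator is the basic model of reinforcement learning with continuous states and actions (Abbasi-Yadkori & Szepesvári, 2011). In round $t$, the learner observes a state $x_t\in\mathbb R^d$, applies an input $u_t\in\mathbb R^m$, and pays a quadratic cost. The next state is $Ax_t+Bu_t$ plus noise, where $A$ and $B$ are unknown. Regret compares the total cost with that of the optimal feedback $u=Kx$.

The main obstacle is that a linear feedback reveals only $A+BK$. To separate $A$ from $B$, the learner must perturb its inputs, and this forces regret of order $\sqrt T$ (Simchowitz & Foster, 2020). In large systems, however, each coordinate usually interacts with few others. Ibrahimi et al. (2012) used this sparsity to obtain regret $\tilde O(d\sqrt T)$. Logarithmic regret is known under certain kinds of side information, such as knowledge of $B$, and is known to be impossible under others (see Section 2). To our knowledge, two questions have remained open. What is the optimal regret for sparse systems? Exactly which structures permit logarithmic regret?

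We answer the first question for identifiable networks of bounded degree, and the second for affine constraints and sparsity patterns. Both answers use one algorithm, the Screen-and-Refit (SR) controller. The paper makes three contributions.

**(i) Optimal Regret for Sparse Systems.** Under a closed-loop restricted eigenvalue condition, SR has regret $O(d(\log d+\log T))$ on bounded-degree networks. Neither $A$, $B$ nor their supports are known, and non-zero entries may be arbitrarily small. We show that both terms are necessary.

**(ii) A Criterion for Logarithmic Regret.** Ziemann & Sandberg (2021; 2022) showed that regret $\sqrt T$ is unavoidable if some admissible perturbation is invisible in closed loop and changes the optimal gain. We prove the converse: if there is no such perturbation, SR has regret $O(\log T)$, even when the parameters are not identifiable. In all cases its regret is $O(\sqrt T)$.

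**(iii) Generic Systems.** For invertible $A$, injective $B$ and almost all costs, the criterion reduces to counting the non-zero entries in each row.

*Table 1. Dependence of the regret on $d$ and $T$, for $m\le d$. In the sparse rows, degrees and conditioning parameters are treated as constants.*

| Paper | Regret | Structure | Other |
|---|---|---|---|
| Simchowitz & Foster (2020) | $\tilde\Theta(\sqrt{m^2dT})$ | none | |
| Cassel et al. (2020) | $\mathrm{poly}(d,\log T)$ | $A$ or $B$ known | $KK^\top\succ0$ if $B$ is unknown |
| Jedra & Proutière (2022) | $\tilde O(d^2\log T)$ | $A$ or $B$ known | $KK^\top\succ0$ if $B$ is unknown |
| Ibrahimi et al. (2012) | $\tilde O(d\sqrt T)$ | sparse | closed-loop identifiability |
| Theorem 5.1(i) | $O(d\log d+d\sqrt T)$ | sparse | minimum signal |
| Theorem 5.1(ii) | $\mathrm{poly}(d)\log T$ | sparse or affine | Assumption 3.3, $\chi<\infty$ |
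| Theorems 5.2 and 5.3 | $\Theta(d(\log d+\log T))$ | sparse | Assumption 3.4 |

## 2 Related Work

For unstructured systems, Abbasi-Yadkori & Szepesvári (2011) obtained regret $\tilde O(\sqrt T)$ by optimism. Mania et al. (2019) showed that the excess cost of certainty equivalence is quadratic in the estimation error. Simchowitz & Foster (2020) found the optimal dependence on the dimensions. Their lower bound uses systems with a common closed loop, an obstruction studied earlier by Polderman (1986).

Cassel et al. (2020) obtained polylogarithmic regret when $B$ is known, or when $A$ is known and $KK^\top\succ0$. Jedra & Proutière (2022) sharpened these bounds. The closest general result is that of Faradonbeh et al. (2020), who obtain asymptotic regret of logarithmic order for a known model class. They assume that the error in the gain is controlled by the closed-loop error under every feedback generated by the class. Our condition is of the same type, but it concerns only the optimal feedback of the true system, and the learner need not know that it holds. Its failure is the uninformativeness of Ziemann & Sandberg (2021; 2022), specialized to affine models. Our $\sqrt T$ lower bound is a two-point version of their result and of that of Simchowitz & Foster.

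For sparse systems, Ibrahimi et al. (2012) combine the Lasso with optimism. They already use sparsity to identify the system without injected noise, under eigenvalue and irrepresentability conditions on the closed loop. Our Assumption 3.4 serves the same purpose, although we do not claim that their conditions imply it. Fattahi et al. (2019) study sparse identification from one excited trajectory. Efroni et al. (2022) study sparsity arising from partial controllability.

We use several techniques from sparse regression. Zhou (2010) analyzes the thresholded Lasso followed by least squares. Ariu et al. (2022) apply it to contextual bandits with a minimum signal, in order to replace $\log d\log T$ by $\log d+\log T$. Removing the penalty from previously selected coordinates is the multi-stage relaxation of Zhang (2010). Our cone and concentration arguments follow Bickel et al. (2009) and Basu & Michailidis (2015).

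## 3 Model and Assumptions

### 3.1 Model and Notation

The state starts at $x_0=0$ and evolves as
$$x_{t+1}=\Theta z_t+w_t,\qquad \Theta=[A\ B],\qquad z_t=(x_t,u_t)\in\mathbb R^D,\qquad D=d+m,$$
where the $w_t$ are independent $\mathcal N(0,I_d)$. A policy chooses $u_t$ from the past, $x_t$ and its own randomness. It knows the cost matrices $Q,R\succ0$ and the horizon $T\ge3$.

The *cost matrix* of a stabilizing gain $K'$ is $\sum_{j\ge0}(F^\top)^j(Q+K'^\top RK')F^j$, where $F=A+BK'$. We recall the standard facts for a stabilizable system (Bertsekas, 2005). The Riccati equation
$$P=Q+A^\top PA-A^\top PB(R+B^\top PB)^{-1}B^\top PA$$
has a unique positive definite solution. This solution is the smallest cost matrix, and it is attained by $K=-(R+B^\top PB)^{-1}B^\top PA$. With $L=A+BK$,
$$P=Q+K^\top RK+L^\top PL,\qquad RK+B^\top PL=0. \tag{1}$$
The regret is
$$\mathrm{Reg}_\Theta(T)=\mathbb E\sum_{t=0}^{T-1}\big(x_t^\top Qx_t+u_t^\top Ru_t\big)-T\operatorname{tr}P .$$

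**Notation.** The Euclidean and operator norms are written $\|\cdot\|$, and the Frobenius norm $\|\cdot\|_F$. A perturbation of $\Theta$ is written $\Delta=[\Delta_A\ \Delta_B]$. We put $\Gamma=\binom{I}{K}\in\mathbb R^{D\times d}$, so that $\Delta\Gamma=\Delta_A+\Delta_BK$ is the change in the closed loop. Unless stated otherwise, $C,c>0$ depend only on the parameter $\kappa$ below and may change between lines.

### 3.2 Assumptions

The first two assumptions are used in all upper bounds.

**Assumption 3.1 (Stabilizing gain).** The learner knows $\kappa\ge2$ and a stabilizing gain $K_0$ whose cost matrix is at most $\kappa I$. Moreover, $I\preceq Q,R\preceq\kappa I$ and $\|\Theta\|\le\kappa$.

**Assumption 3.2 (Degrees).** The learner knows $s,s'\ge1$ such that $\Theta$ has at most $s$ non-zero entries per row and at most $s'$ per column.

The choice $s=D$, $s'=d$ is always valid. The next two assumptions are alternatives.

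**Assumption 3.3 (Minimum signal and side information).** The learner knows an affine space $\mathcal M\ni\Theta$, a set $\mathcal I$ of entries, and $\theta_{\min}\in(0,1]$. Each entry of $\Theta$ in $\mathcal I$ is zero or has modulus at least $\theta_{\min}$. Define
$$V=\{\Delta\in\mathcal M-\Theta:\ \Delta_{ij}=0\text{ whenever }(i,j)\in\mathcal I\text{ and }\Theta_{ij}=0\},\qquad p=\dim V.$$
Every matrix in $\Theta+V$ satisfies the degree bounds of Assumption 3.2.

There are two main cases.

- In the *sparse model*, $\mathcal M$ is the whole space and $\mathcal I$ contains all entries. Then $V$ consists of the matrices supported on the unknown support of $\Theta$.
- In the *affine model*, $\mathcal I=\emptyset$, $\theta_{\min}=1$, $s=D$ and $s'=d$. The assumption then says only that $\Theta\in\mathcal M$.

A generic element of $\Theta+V$ is non-zero wherever some element is. Hence the $i$-th rows of the matrices in $V$ form a space of dimension at most $s$, and $p\le ds$. Define
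$$\chi=\inf\{a\ge0:\ \|\Delta_B^\top PL\|_F\le a\|\Delta\Gamma\|_F\ \ \forall\Delta\in V\},\qquad \phi=\inf_{\Delta\in V\setminus\{0\}}\frac{\|\Delta\Gamma\|_F}{\|\Delta\|_F}.$$
The system is identifiable in closed loop within $\Theta+V$ when $\phi>0$. The condition $\chi<\infty$ is weaker. It is equivalent to
$$\Delta\in V,\ \ \Delta\Gamma=0\quad\Longrightarrow\quad\Delta_B^\top PL=0. \tag{2}$$
For example, $\chi=0$ if $B$ is known, and $\phi>0$ if $A$ is known and $KK^\top\succ0$.

**Assumption 3.4 (Closed-loop restricted eigenvalue).** The learner knows $\phi_0\in(0,1]$ such that $\|\Gamma^\top v\|\ge\phi_0\|v\|$ on the cone $\mathcal K=\{v\in\mathbb R^D:\|v\|_1\le6\sqrt s\,\|v\|\}$.

Theorem 5.3 exhibits systems for which $\phi_0$ does not depend on $d$.

## 4 Algorithm

SR takes a radius $\varepsilon\in(0,\varepsilon_0]$ as input. It uses Option I under Assumption 3.3 and Option II under Assumption 3.4. In Option II, put $\theta_{\min}=1$ in the following definitions:
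$$\ell=\log(DT),\quad \tau=\min\Big\{\frac{\theta_{\min}}2,\frac{\varepsilon}{\sqrt{ss'}}\Big\},\quad n_0=\Big\lceil\frac{C_2s\ell}{\tau^2}\Big\rceil,\quad n_k=2^kn_0,\quad\lambda_k=C_1\sqrt{\frac{\ell}{n_k}}.$$
The constants depend only on $\kappa$. We fix $\varepsilon_0\le1/8$ small enough, and then $C_0$, $C_1$ and $C_2$ large enough, in that order. In particular,
$$\sqrt s\,\lambda_k\le\tau/(48\kappa)\qquad\text{for all }k\ge0. \tag{3}$$

Block $k\ge0$ starts at time $t_k$ and lasts $2n_k$ rounds. During it, $u_t=K_kx_t+\sigma_k\xi_t$, with independent $\xi_t\sim\mathcal N(0,I_m)$. Only its second half $\mathcal T_k$ is used for estimation. For a row $i$ and a set $S$ of coordinates, let
$$\mathrm{Lasso}_k(i,S)\in\arg\min_\theta\ \frac1{2n_k}\sum_{t\in\mathcal T_k}(x_{t+1,i}-\langle\theta,z_t\rangle)^2+\lambda_k\|\theta_{S^c}\|_1 .$$

**Algorithm 1 (SR controller).**

1. Run block $0$ with $K_0$ and $\sigma_0=1$. Form the matrix with rows $\mathrm{Lasso}_0(i,\emptyset)$, and set its entries of modulus at most $\tau/2$ to zero. Call the result $\hat\Theta_1=\tilde\Theta_1$. Let $\mathcal B=\{\Theta':\|\Theta'-\hat\Theta_1\|\le\varepsilon\}$.
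2. In Option I, let $\hat{\mathcal M}$ consist of the members of $\mathcal M$ that vanish at every entry of $\mathcal I$ where $\hat\Theta_1$ vanishes. Let $\hat V$ be its direction space.
3. For $k=1,2,\dots$, compute the Riccati solution $P_k$, optimal gain $K_k$ and optimal closed loop $L_k$ of $\hat\Theta_k$. Put $\Gamma_k=\binom I{K_k}$.
   - **Option I.** Define
   $$\psi_k(\sigma)^2=\max_{\Delta\in\hat V\setminus\{0\}}\frac{\|\Delta_B^\top P_kL_k\|_F^2}{\|\Delta\Gamma_k\|_F^2+\sigma^2\|\Delta_B\|_F^2},\qquad \Phi_k(\sigma)=m\sigma^2+\frac{\dim\hat V}{n_k}\psi_k(\sigma)^2,$$
   with $\psi_k=0$ if $\hat V=\{0\}$. Let $\sigma_k$ minimize $\Phi_k$ over $\{2^{-j}:0\le j\le\lceil\log_2T\rceil\}$, and run block $k$. Let $\hat\Theta_{k+1}$ minimize $\sum_{t\in\mathcal T_k}\|x_{t+1}-\Theta'z_t\|^2$ over $\Theta'\in\hat{\mathcal M}\cap\mathcal B$.
   - **Option II.** Run block $k$ with $\sigma_k=0$. Let $S_{k,i}$ index the $s$ entries of largest modulus in row $i$ of $\tilde\Theta_k$. Let $\tilde\Theta_{k+1}$ have rows $\mathrm{Lasso}_k(i,S_{k,i})$, and let $\hat\Theta_{k+1}$ be its Frobenius projection onto $\mathcal B$.
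4. *Safeguard.* Switch permanently to $u_t=K_0x_t$ if $\|x_t\|>C_0\sqrt{D\ell}$, if $\hat{\mathcal M}\cap\mathcal B$ is empty, if an estimate is not stabilizable, or if $\|K_k\|>2\kappa$.

The first term of $\Phi_k$ is the cost of exploration. The second estimates the control error that will remain after the block. In both options, the coordinates that are refitted without penalty are chosen before the data used to refit them are collected.

There are $O(\log T)$ updates. Each consists of convex programs, generalized eigenvalue problems and one Riccati equation, all of polynomial size. As usual, we treat these as solved exactly.

## 5 Performance Guarantees

The bounds are stated in terms of
$$Dn_0\le C\,D\,s\Big(\frac1{\theta_{\min}^2}+\frac{ss'}{\varepsilon^2}\Big)(\log D+\log T).$$

### 5.1 With the Minimum Signal Condition

**Theorem 5.1.** *Under Assumptions 3.1–3.3, SR with Option I satisfies the following bounds simultaneously.*

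*(i) In all cases, $\mathrm{Reg}_\Theta(T)\le C(Dn_0+\sqrt{mpT})$.*

*(ii) If $\chi<\infty$, then $\mathrm{Reg}_\Theta(T)\le C(Dn_0+mp(1+\chi)^2\log T)$.*

*(iii) If $\varepsilon\le\varepsilon_0\phi$, then $\mathrm{Reg}_\Theta(T)\le CDn_0$.*

Parts (i) and (ii) hold with $\varepsilon=\varepsilon_0$, which requires no information about $\chi$.

As an example, let $B=Q=R=I$ and $A=aW$, where $W$ is the adjacency matrix of a ring of $d\ge7$ nodes and $a>0$ is a small constant. Diagonalizing $A$ gives $K=-A/2-A^3/8+O(a^5)$ in operator norm. Hence $|K_{i,i+3}|\ge a^3/16$, whereas $A_{i,i+3}=0$. In the sparse model, entry $(i,i+3)$ of $\Delta\Gamma$ therefore determines $(\Delta_B)_{ii}$, and $\phi$ is bounded below uniformly in $d$. Part (iii) gives regret $O(d\log(dT))$.

### 5.2 Without the Minimum Signal Condition

**Theorem 5.2.** *Under Assumptions 3.1, 3.2 and 3.4, SR with Option II and $\varepsilon=\varepsilon_0\phi_0^2$ satisfies*
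$$\mathrm{Reg}_\Theta(T)\le C\,\frac{s^2s'}{\phi_0^4}\,D\,(\log D+\log T).$$

This controller injects no noise after block $0$.

### 5.3 Lower Bounds and the Dichotomy

For constant degrees, Theorems 5.1(iii) and 5.2 have the optimal dependence on both $d$ and $T$.

**Theorem 5.3.** *Fix $s\ge3$ and $s'\ge2$, and let $d=m$ be a sufficiently large power of two. There are costs $Q,R$ and universal constants $c,C$ with the following property. For every $T\ge C\log d$ and every policy, some system satisfies Assumptions 3.1–3.4 in the sparse model, with $K_0=0$, $\kappa=11$, $\theta_{\min}=1/4$ and $\phi_0=1/10$, and has*
$$\mathrm{Reg}_\Theta(T)\ge c\,d(\log d+\log T).$$

The next bound describes the effect of a direction that violates (2).

**Theorem 5.4.** *Let Assumption 3.1 hold. Suppose that $\|\Delta\|=1$, $\Delta\Gamma=0$ and $\Delta_B^\top PL\ne0$. There is $b>0$, depending on the instance and on $\Delta$ but not on the policy or on $T$, such that $r_h=\mathrm{Reg}_{\Theta+h\Delta}(T)+b$ satisfies*
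$$r_0+r_h\ge b^{-1}h^2T\exp(-bh^2r_0)\qquad\text{for all }h\in(0,\varepsilon_0].$$

Fix everything that the learner knows in Assumptions 3.1–3.3, and let $\mathcal S$ be the class of systems satisfying these assumptions. A policy tailored to one system has no regret on it, so instance-wise statements need a restriction on policies. Call a family of policies, one for each $T$, *admissible* if $\sup_{\Theta'\in\mathcal S}\mathrm{Reg}_{\Theta'}(T)=O(\sqrt T)$.

**Corollary 5.5.** *SR with Option I is admissible. Let $\Theta\in\mathcal S$ satisfy strictly the bounds on its norm, on the cost matrix of $K_0$, and on its non-zero entries in $\mathcal I$.*

*(i) If (2) holds, SR has regret $O(\log T)$ on $\Theta$.*

*(ii) If (2) fails, every admissible policy has regret $\Omega(\sqrt T)$ on $\Theta$.*

*(iii) In the sparse model with $s=D$, $s'=d$ and $A\neq0$, there is $c_\Theta>0$ such that, for all small enough $\theta_{\min}$, every admissible policy has $\liminf_T\mathrm{Reg}_\Theta(T)/\log T\ge c_\Theta/\theta_{\min}^2$.*

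For most costs, condition (2) can be read from the sparsity pattern.

**Theorem 5.6.** *In the sparse model, let $(A,B)$ be stabilizable, with $A$ invertible and $B$ of rank $m$. If some row of $\Theta$ has more than $d$ non-zero entries, then (2) fails for all $Q,R\succ0$. Otherwise, $\phi>0$ and (2) holds for Lebesgue-almost all $Q,R\succ0$.*

### 5.4 Outline of the Proofs

We state the intermediate results here. The theorems are proved in Appendix A and the lemmas in Appendix B.

**(1) Regret and Control Error.** Regret is comparable to the cumulative deviation from the optimal feedback.

**Lemma 5.7.** *Let $Q,R\succeq I$, $\bar\kappa\ge\max\{2,\|P\|\}$ and $\delta_t=\mathbb E\|u_t-Kx_t\|^2$. Every policy with finite expected cost satisfies*
$$\bar\kappa^{-1}\sum_{t\le T-2}\delta_t-\bar\kappa^2d\ \le\ \mathrm{Reg}_\Theta(T)\ \le\ \|R+B^\top PB\|\sum_{t<T}\delta_t .$$

**(2) Sensitivity of the Optimal Gain.** Only two linear functions of the estimation error affect the optimal gain.

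**Lemma 5.8.** *Under Assumption 3.1, let $\|\Delta\|\le2\varepsilon_0$, $E=\Delta\Gamma$ and $G=\Delta_B^\top PL$. Then $\Theta+\Delta$ is stabilizable. Its Riccati solution $P'$, optimal gain $K'$ and optimal closed loop $L'$ have norm at most $C$. In both the operator and the Frobenius norm,*
$$\|K'-K\|_\circ+\|P'L'-PL\|_\circ\le C(\|E\|_\circ+\|G\|_\circ).$$
*If $E=0$, then also $\|K'-K\|\ge c\|G\|$.*

There is no remainder of order $\|\Delta\|^2$. This is what allows logarithmic regret when some directions of $\Delta$ are never learned accurately.

**(3) Concentration within a Block.** We analyze SR without its safeguard and account for the safeguard in Lemma 5.11. Let $\mathcal F_k$ be generated by $(w_t,\xi_t)_{t<t_k}$. With $\zeta_t=(x_t,\xi_t)$, we have $z_t=\Lambda_k\zeta_t$ in block $k$, where
$$\Lambda_k=\begin{pmatrix}I&0\\K_k&\sigma_kI\end{pmatrix}.\qquad\text{Put}\quad Z_k=\frac1{n_k}\sum_{t\in\mathcal T_k}z_tz_t^\top,\quad N_k=\frac1{n_k}\sum_{t\in\mathcal T_k}w_t\zeta_t^\top.$$
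Let $\mathcal E_k$ be the event on which:

- (a) every entry of $N_k\Lambda_k^\top$ has modulus at most $\lambda_k/2$;
- (b) $v^\top Z_kv\ge\|\Lambda_k^\top v\|^2-\sqrt s\,\lambda_k\|v\|^2$ for all $v\in\mathcal K$;
- (c) in Option I, $\operatorname{tr}(\Delta Z_k\Delta^\top)\ge\frac12\|\Delta\Lambda_k\|_F^2$ for all $\Delta\in V$.

**Lemma 5.9.** *Suppose that $\|x_{t_k}\|\le C_0\sqrt{D\ell}$, and that $k=0$ or $\|\hat\Theta_k-\Theta\|\le2\varepsilon_0$. Then $\mathbb P(\mathcal E_k\mid\mathcal F_k)\ge1-(DT)^{-10}$. Moreover, $\mathbb E[\langle N_k,U\rangle^2\mid\mathcal F_k]\le C\|U\|_F^2/n_k$ for every $\mathcal F_k$-measurable matrix $U$.*

**(4) Screening.** One deterministic inequality covers all uses of the Lasso.

**Lemma 5.10.** *Let $\theta$ and $g$ be the $i$-th rows of $\Theta$ and $N_k\Lambda_k^\top$. Suppose that $\|g\|_\infty\le\lambda_k/2$ and that $v^\top Z_kv\ge\mu\|v\|^2$ on $\mathcal K$, with $\mu>0$. For $|S|\le s$ and any $J\subseteq S^c$,*
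$$\|\mathrm{Lasso}_k(i,S)-\theta\|^2\le\frac4{\mu^2}\Big(\|g_S\|+\tfrac32\lambda_k\sqrt{|J|}\Big)^2+\frac{8\lambda_k}\mu\|\theta_{(S\cup J)^c}\|_1 .$$

Let $\mathcal G_k\in\mathcal F_k$ be the event that $\mathcal E_0,\dots,\mathcal E_{k-1}$ hold and that $\|w_t\|+\|\xi_t\|\le12\sqrt{D\ell}$ for all $t<t_k$. Let $\bar k\le\log_2T$ index the last block that starts before $T$. Note that $n_k\le T$ for $1\le k\le\bar k$.

**Lemma 5.11.** *On $\mathcal G_1$, we have $\Theta\in\mathcal B$, and in Option I, $\hat{\mathcal M}=\Theta+V$. The regret of SR, with its safeguard, satisfies*
$$\mathrm{Reg}_\Theta(T)\le CDn_0+C\sum_{k=1}^{\bar k}n_k\,\mathbb E\big[\mathbf 1_{\mathcal G_k}\big(\|K_k-K\|_F^2+m\sigma_k^2\big)\big].$$

Thresholding removes all false positives. This converts row-wise accuracy into accuracy in operator norm after a number of rounds that is logarithmic in $D$.

**(5) Refitting and Exploration.** Write $\Delta_k=\hat\Theta_k-\Theta$ and $e_k=\|\Delta_k\Gamma\|_F+\|(\Delta_k)_B^\top PL\|_F$.

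**Lemma 5.12.** *In Option I, on $\mathcal G_k$ with $k\ge1$,*
$$\mathbb E[\mathbf 1_{\mathcal G_{k+1}}e_{k+1}^2\mid\mathcal F_k]\le\tfrac18e_k^2+C\big(p/n_k+\Phi_k(\sigma_k)\big).$$
*For all $\sigma>0$, we have $\psi_k(\sigma)\le C/\sigma$. If $\chi<\infty$, then $\psi_k(\sigma)\le\chi+C(1+\chi)e_k/\sigma$. If $\varepsilon\le\varepsilon_0\phi$, then $\psi_k(\sigma)\le C/\phi$.*

Thus the exploration level bounds the next error, and when $\chi<\infty$, the current error bounds the exploration level. Together these inequalities give the logarithmic rate.

## 6 Conclusion

Sparsity can change the growth rate of the regret in linear quadratic control. For bounded-degree networks with a closed-loop restricted eigenvalue, the optimal regret is of order $d\log(dT)$. For affine constraints and for sparsity patterns with a minimum signal, condition (2) separates logarithmic regret from square-root regret.

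We assumed Gaussian noise, a known horizon and a known stabilizing gain. We do not claim that the powers of $s$, $s'$ and $\phi_0$, or the factor $m$ in Theorem 5.1(ii), are optimal. The corresponding criterion for partially observed systems is not addressed here.

# Appendix

## A Proof of Theorems

### A.1 Proof of Theorem 5.1 (with minimum signal)

We first bound the value of the exploration objective. On $\mathcal G_k$, if $\psi_k(\sigma)\le a+b/\sigma$ for all $\sigma>0$, then
$$n_k\Phi_k(\sigma_k)\le2(a^2+b^2)p+6b\sqrt{mpn_k}+m/T. \tag{4}$$
Indeed, $\Phi_k(\sigma)\le m\sigma^2+2a^2p/n_k+2b^2p/(n_k\sigma^2)$. Put $\sigma_*^2=b\sqrt{p/(mn_k)}$. If $\sigma_*>1$, evaluate at $\sigma=1$ and use $m\le m\sigma_*^2$. Otherwise, evaluate at the smallest grid point $\sigma\ge\sigma_*$, which is at most $\max\{2\sigma_*,1/T\}$.

Define
$$a_k=n_k\mathbb E[\mathbf 1_{\mathcal G_k}e_k^2],\qquad X=\sum_{k=1}^{\bar k}a_k,\qquad Y=\sum_{k=1}^{\bar k}n_k\mathbb E[\mathbf 1_{\mathcal G_k}\Phi_k(\sigma_k)].$$
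Since $n_{k+1}=2n_k$, Lemma 5.12 gives
$$a_{k+1}\le a_k/4+Cp+Cn_k\mathbb E[\mathbf 1_{\mathcal G_k}\Phi_k(\sigma_k)].$$
On $\mathcal G_1$ we have $\|\Delta_1\|_F^2\le d\varepsilon^2$, so $a_1\le CDn_0$. Also $p\bar k\le ds\log_2T\le CDn_0$. Summing the recursion, and then applying Lemmas 5.8 and 5.11, yields
$$X\le C(Dn_0+Y),\qquad \mathrm{Reg}_\Theta(T)\le C(Dn_0+Y). \tag{5}$$

(i) Apply (4) with $a=0$ and $b=C$. As $\sum_{k=1}^{\bar k}\sqrt{n_k}\le4\sqrt T$, we get $Y\le C(Dn_0+\sqrt{mpT})$.

(ii) By the first two bounds on $\psi_k$ in Lemma 5.12, we may apply (4) with $a=\chi$ and $b=C\min\{1,(1+\chi)e_k\}$. Jensen's inequality gives $\sqrt{n_k}\,\mathbb E[\mathbf 1_{\mathcal G_k}e_k]\le\sqrt{a_k}$, and Cauchy–Schwarz gives $\sum_k\sqrt{a_k}\le\sqrt{\bar kX}$. Hence
$$Y\le C(1+\chi)^2p\bar k+C(1+\chi)\sqrt{mp\bar kX}+m .$$
By (5) and the inequality of arithmetic and geometric means, the middle term is at most $\frac12(Dn_0+Y)+Cmp(1+\chi)^2\bar k$. Since $Y$ is finite by (i), it follows that $Y\le C(Dn_0+mp(1+\chi)^2\log T)$.

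(iii) Apply (4) with $a=C/\phi$ and $b=0$. Since $\tau\le\varepsilon\le\phi$, we get $Y\le Cds\ell/\tau^2+m\le CDn_0$.

In each case, (5) gives the stated bound. $\square$

### A.2 Proof of Theorem 5.2 (without minimum signal)

Fix a row $\theta$ of $\Theta$, with index $i$. Let $\tilde\theta_k$ be the corresponding row of $\tilde\Theta_k$, and put $v_k=\tilde\theta_k-\theta$. Work on $\mathcal G_{k+1}$, with $k\ge1$.

Lemma 5.8 gives $\|K_k-K\|\le C\varepsilon\le\phi_0/2$. Thus $\|\Lambda_k^\top v\|=\|\Gamma_k^\top v\|\ge\phi_0\|v\|/2$ on $\mathcal K$. By (3), $\sqrt s\lambda_k\le\phi_0^2/8$. Properties (a) and (b) therefore allow us to use Lemma 5.10 with $\mu=\phi_0^2/8$.

Take $S=S_{k,i}$, $\nu=200/\phi_0^2$ and $J=\{j\notin S:|\theta_j|>\nu\lambda_k\}$. The vector $(\tilde\theta_k)_S$ is a best $s$-sparse approximation of $\tilde\theta_k$, so it lies within $\|v_k\|$ of $\tilde\theta_k$. Hence
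$$\nu\lambda_k\sqrt{|J|}\le\|\theta_{S^c}\|\le\|\theta-(\tilde\theta_k)_S\|\le2\|v_k\| .$$
Lemma 5.10 and the inequality $4608/200^2<1/8$ now give
$$\|v_{k+1}\|^2\le\frac18\|v_k\|^2+\frac{512}{\phi_0^4}\|g_S\|^2+\frac{64\lambda_k}{\phi_0^2}\sum_j|\theta_j|\mathbf 1\{|\theta_j|\le\nu\lambda_k\}.$$
The set $S$ is $\mathcal F_k$-measurable, so Lemma 5.9 gives $\mathbb E[\|g_S\|^2\mid\mathcal F_k]\le Cs/n_k$ on $\mathcal G_k$. Put $b_k=n_k\mathbb E[\mathbf 1_{\mathcal G_k}\|v_k\|^2]$. Using $n_k\lambda_k^2=C_1^2\ell$, we obtain
$$b_{k+1}\le\frac{b_k}4+\frac{Cs}{\phi_0^4}+\frac{C\ell}{\phi_0^2}\sum_j\frac{|\theta_j|}{\lambda_k}\mathbf 1\Big\{\frac{|\theta_j|}{\lambda_k}\le\nu\Big\}.$$
For each $j$ with $\theta_j\ne0$, the ratio $|\theta_j|/\lambda_k$ grows by a factor $\sqrt2$ per block. Its values not exceeding $\nu$ therefore sum to at most $4\nu$. Consequently,
$$\sum_{k=1}^{\bar k}b_k\le C\big(b_1+s(\bar k+\ell)/\phi_0^4\big).$$
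The terms $b_1$ sum over the rows to at most $n_1d\varepsilon^2$. Since $\Theta\in\mathcal B$, projection onto $\mathcal B$ does not increase the Frobenius error, and so $\|K_k-K\|_F\le C\|\tilde\Theta_k-\Theta\|_F$. Lemma 5.11 gives $\mathrm{Reg}_\Theta(T)\le C(Dn_0+ds\ell/\phi_0^4)$. Finally, $n_0\le Cs^2s'\ell/\phi_0^4$. $\square$

### A.3 Proof of Theorem 5.3

**The systems.** Let $H$ be the normalized Walsh–Hadamard matrix. It is symmetric and orthogonal, with entries $\pm d^{-1/2}$. Set
$$B=I,\qquad R=8(2I+H)^{-1},\qquad P=8(2I-H)^{-1},\qquad Q=P-I/2 .$$
Put $y=T/\log d$ and $q=\lceil y^{1/4}\rceil$. Let $\mathcal A$ consist of the matrices $A=O/2$, where $O$ is a row permutation of a block-diagonal matrix of $d/2$ plane rotations. The angles range over $\pi/6+j\pi/(6q)$, $0\le j<q$.

A row determines its block, its position in the block and its angle. Thus $|\mathcal A|=d!\,q^{d/2}$, and $\log|\mathcal A|\ge cd\log(dT)$ because $dT\le d^2y$. There are $dq$ possible rows, and any two are at distance at least $c/q$.

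Since $P^{-1}+R^{-1}=I/2$, we have $Q+A^\top(P^{-1}+R^{-1})^{-1}A=P$. This is the Riccati equation for $B=I$. So $P$ is the Riccati solution for every $A\in\mathcal A$, and $K=-2R^{-1}A$. Assumptions 3.1–3.3 hold with the stated parameters.

For Assumption 3.4, write $v=(v_1,v_2)$ and $v_0=Ov_1-v_2/4$. Then $O\Gamma^\top v=v_0-Hv_2/8$, and $\|v_0\|_1\le\sqrt2\|v\|_1$. Hence, on $\mathcal K$,
$$\|\Gamma^\top v\|^2\ge\|v_0\|^2+\frac{\|v_2\|^2}{64}-\frac{\|v_0\|_1\|v_2\|_1}{4\sqrt d}\ge\Big(\frac1{72}-\frac{36s}{\sqrt d}\Big)\|v\|^2\ge\frac{\|v\|^2}{100}$$
for large $d$.

**Every policy reveals $A$.** Estimate row $i$ by least squares over the $dq$ candidates, regressing $x_{t+1,i}-u_{t,i}$ on $x_t$ for $t\le T-2$. Let $a$ be the true row and $a'\neq a$ another candidate. Put $Y_t=\langle a'-a,x_t\rangle$. The candidate $a'$ can be selected only if $\sum_t(w_{t,i}Y_t-Y_t^2/2)\ge0$. By Markov's inequality and Cauchy–Schwarz, this has probability at most
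$$\mathbb E\,e^{\sum_t(w_{t,i}Y_t/4-Y_t^2/8)}\le\Big(\mathbb E\,e^{\sum_t(w_{t,i}Y_t/2-Y_t^2/8)}\Big)^{1/2}\Big(\mathbb E\,e^{-\sum_tY_t^2/8}\Big)^{1/2}.$$
The first factor equals one. For $t\ge1$, given the history up to $u_{t-1}$, the variable $Y_t$ is Gaussian with variance $\|a'-a\|^2$. So the conditional mean of $e^{-Y_t^2/8}$ is at most $(1+\|a'-a\|^2/4)^{-1/2}$, and the second factor is at most $e^{-cT/q^2}$.

The resulting estimator $\hat A$ is wrong with probability at most $d^2q\,e^{-cT/q^2}$. Since $T/q^2\ge\sqrt y\log d/4$, this is at most $1/2$ when $y\ge C$.

**Revealing $A$ costs regret.** Let $\mathbb P_A$ be the law of the trajectory up to $x_{T-1}$. Let $\mathbb Q$ be its law when the same policy is run on $x_{t+1}=(I-R/2)u_t+w_t$. Some $A\in\mathcal A$ has $\mathbb Q(\hat A=A)\le1/|\mathcal A|$. For this $A$, data processing gives
$$\mathrm{KL}(\mathbb P_A\|\mathbb Q)\ge\tfrac12\log|\mathcal A|-\log2 .$$
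We may assume that the expected cost is finite. As $A=-RK/2$, the chain rule and Lemma 5.7 give
$$\mathrm{KL}(\mathbb P_A\|\mathbb Q)=\frac18\sum_{t\le T-2}\mathbb E\|R(u_t-Kx_t)\|^2\le C(\mathrm{Reg}_\Theta(T)+Cd).$$
Combining the two displays proves the theorem for large $d$. $\square$

### A.4 Proof of Theorem 5.4 and Corollary 5.5

We may assume that both regrets are finite. Let $\mathbb P_h$ be the law of the trajectory up to $x_{T-1}$ under $\Theta+h\Delta$, and let $K^h$ be the optimal gain of this system. Put $Y_h=\sum_{t\le T-2}\|u_t-K^hx_t\|^2$. Lemmas 5.7 and 5.8 give
$$\mathbb E_hY_h\le C(\mathrm{Reg}_{\Theta+h\Delta}(T)+Cd),\qquad\|K^h-K\|\ge ch\|\Delta_B^\top PL\| .$$
Since $\Delta z_t=\Delta_B(u_t-Kx_t)$, the chain rule gives $\mathrm{KL}(\mathbb P_0\|\mathbb P_h)\le h^2\mathbb E_0Y_0/2$.

Let $v$ be a top right singular vector of $K^h-K$. The triangle inequality yields
$$\max\{Y_0,Y_h\}\ge\tfrac14\|K^h-K\|^2\sum_{t\le T-2}\langle v,x_t\rangle^2 .$$
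Under either law, for $t\ge1$, the event $|\langle v,x_t\rangle|\ge1/2$ has conditional probability at least $1/2$. By the Azuma–Hoeffding inequality, it occurs at least $(T-2)/4$ times, except with probability $e^{-(T-2)/8}$. In that case $\max\{Y_0,Y_h\}\ge\gamma h^2T$, where $\gamma>0$ depends only on the instance and $\Delta$.

The Bretagnolle–Huber inequality states that $\mathbb P_0(\mathcal E)+\mathbb P_h(\mathcal E^c)\ge\frac12e^{-\mathrm{KL}(\mathbb P_0\|\mathbb P_h)}$ for every event $\mathcal E$ (Lattimore & Szepesvári, 2020, Theorem 14.2). With $\mathcal E=\{Y_0\ge Y_h\}$, it gives
$$\mathbb E_0Y_0+\mathbb E_hY_h\ge\gamma h^2T\Big(\tfrac12e^{-h^2\mathbb E_0Y_0/2}-2e^{-(T-2)/8}\Big).$$
As $Te^{-(T-2)/8}$ is bounded, the theorem follows for large enough $b$.

In the corollary, admissibility and part (i) follow from Theorem 5.1.

For (ii), take $\Delta\in V$ of norm one that violates (2). For small $h$, we have $\Theta+h\Delta\in\mathcal S$. Admissibility then gives $r_0,r_h\le M\sqrt T$ for some $M$ and all large $T$, uniformly in such $h$. Choose $h^2=2ebM/\sqrt T$. Theorem 5.4 forces $bh^2r_0\ge1$, that is, $r_0\ge\sqrt T/(2eb^2M)$.

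For (iii), note that (1) implies
$$A=(I+BR^{-1}B^\top P)L. \tag{6}$$
So $L\neq0$, and some $\Delta=[-\Delta_BK\ \ \Delta_B]$ of norm one has $\Delta_B^\top PL\ne0$. Let $\delta$ be the smallest modulus of its non-zero entries, and put $h=\theta_{\min}/\delta$. For small $\theta_{\min}$, we have $\Theta+h\Delta\in\mathcal S$. Theorem 5.4 and admissibility give $bh^2r_0\ge\frac12\log T-O(1)$. $\square$

### A.5 Proof of Theorem 5.6

By (6), $L$ is invertible. If $\Delta_B^\top PL=0$ and $\Delta\Gamma=0$, then $\Delta_B=0$ and $\Delta_A=0$. So (2) is equivalent to $\phi>0$. This holds exactly when, for each $i$, the rows of $\Gamma$ indexed by the support of row $i$ of $\Theta$ are linearly independent. These rows lie in $\mathbb R^d$, which proves the first claim.

For the second claim, it suffices to show that all $d\times d$ minors of $\Gamma$ are non-zero for almost all $(Q,R)$. Each such minor is either $1$ or, up to sign, a minor of $K$. It is therefore a non-zero polynomial in $K$. Consider the rational map
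$$K(P,R)=-(R+B^\top PB)^{-1}B^\top PA$$
on all pairs $P,R\succ0$. We show that its range contains an open set.

The matrices $F\in\mathbb R^{m\times d}$ for which $FB$ has $m$ distinct eigenvalues in $(0,1)$ form an open set. It is non-empty because $B$ has rank $m$. For such an $F$, write $FB=W^{-1}\Omega W$ with $\Omega$ diagonal, and set
$$S=W^\top W,\qquad N=W^\top\Omega W=SFB,\qquad R=S-N,\qquad P=F^\top SN^{-1}SF+\Pi ,$$
where $\Pi$ is the orthogonal projection onto $(\operatorname{range}B)^\perp$. Clearly $N,R\succ0$. If $x^\top Px=0$, then $x=By$ with $FBy=0$, so $x=0$. Hence $P\succ0$. Moreover, $B^\top P=SF$ and $R+B^\top PB=S$, so $K(P,R)=-FA$. As $A$ is invertible, these gains form an open set.

Each minor is thus a non-zero rational function of $(P,R)$, and it vanishes only on a null set. The Riccati equation expresses $Q$ as a smooth function of $(P,R)$. The exceptional pairs $(Q,R)$ lie in the image of a null set under the map $(P,R)\mapsto(Q(P,R),R)$. This map is smooth between spaces of equal dimension, so the image is null. $\square$

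## B Proof of Lemmas

We use the following consequence of (1). Let $P_1\preceq\bar\kappa I$ be the cost matrix of a gain $K_1$ with closed loop $F$. Then $P_1\succeq I$, $\|K_1\|\le\sqrt{\bar\kappa}$ and $F^\top P_1F\preceq(1-1/\bar\kappa)P_1$. Hence $\|F^j\|\le\sqrt{\bar\kappa}\,(1-1/\bar\kappa)^{j/2}$. Taking $P_1=P$ also gives, for any matrix $F$,
$$\|F-L\|\le\frac1{4\kappa^{3/2}}\quad\Longrightarrow\quad\|P^{1/2}FP^{-1/2}\|\le1-\frac1{4\kappa}. \tag{7}$$

### B.1 Proof of Lemma 5.7

Let $c_t$ be the expected cost in round $t$, and let $y_t=\mathbb E\,x_t^\top Px_t$. Completing the square gives
$$c_t=\operatorname{tr}P+y_t-y_{t+1}+\mathbb E\,(u_t-Kx_t)^\top(R+B^\top PB)(u_t-Kx_t).$$
Summing over $t$ proves the upper bound, since $y_0=0$ and $y_T\ge0$.

For the lower bound, we use a convex combination in the manner of Lincoln & Rantzer (2006). Put $\beta_t=1-(1-1/\bar\kappa)^{T-1-t}$, so that $\beta_t+(1-\beta_t)/\bar\kappa=\beta_{t-1}$. Give weight $\beta_t$ to the identity above and weight $1-\beta_t$ to the inequality $c_t\ge y_t/\bar\kappa$. This yields
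$$c_t\ge\beta_t(\operatorname{tr}P+\delta_t)+\beta_{t-1}y_t-\beta_ty_{t+1}.$$
The last two terms telescope to zero, because $y_0=0$ and $\beta_{T-1}=0$. It remains to use $\sum_t(1-\beta_t)\le\bar\kappa$, $\operatorname{tr}P\le\bar\kappa d$, and $\beta_t\ge1/\bar\kappa$ for $t\le T-2$. $\square$

### B.2 Proof of Lemma 5.8

Write $\Theta+\Delta=[A'\ B']$. Under the gain $K$, this system has closed loop $L+E$. For small $\varepsilon_0$, (7) shows that $K$ stabilizes it with cost matrix at most $CI$. Thus $P'\preceq CI$, $\|K'\|\le C$ and $\|L'^j\|\le C(1-c)^j$.

Applying (1) to each of the two systems gives
$$P=Q+K^\top RK'+L^\top P(A+BK'),\qquad P'=Q+K^\top RK'+(A'+B'K)^\top P'L'.$$
Here $A'+B'K=L+E$ and $A+BK'=L'-E-\Delta_B(K'-K)$. Subtracting,
$$P'-P=L^\top(P'-P)L'+M,\qquad M=E^\top P'L'+L^\top PE+G^\top(K'-K).$$
Hence $P'-P=\sum_{j\ge0}(L^\top)^jML'^j$, and
$$\|P'-P\|_\circ\le C\|E\|_\circ+C\|G\|_\circ\|K'-K\| . \tag{8}$$
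Next, $L'=L+E+B'(K'-K)$. Substituting this into $RK'+B'^\top P'L'=0$ and using $RK=-B^\top PL$, we obtain
$$(R+B'^\top P'B')(K'-K)=-G-B'^\top(P'-P)L-B'^\top P'E. \tag{9}$$
Since $R\succeq I$ and $\|K'-K\|\le C$, equations (8) and (9) bound $P'-P$, $K'-K$ and $L'-L$ by $C(\|E\|_\circ+\|G\|_\circ)$. This proves the upper bound.

If $E=0$, then (8) and $\|G\|\le C$ give $\|P'-P\|\le C\|K'-K\|$. Equation (9) then gives $\|G\|\le C\|K'-K\|$. $\square$

### B.3 Proof of Lemma 5.9

Condition on $\mathcal F_k$, and write $n=n_k$ and $F=A+BK_k$. By Assumption 3.1 for $k=0$, and by Lemma 5.8 and (7) otherwise, $\|F^j\|\le C(1-c)^j$. Within the block,
$$x_t=F^{t-t_k}x_{t_k}+\sum_{j=t_k}^{t-1}F^{t-1-j}(w_j+\sigma_kB\xi_j). \tag{10}$$
For $t>t_k$, the covariance of $x_t$ lies between $I$ and $CI$. For $t\ge t_k+n$, its mean has norm at most one, because $n\ge C_2\ell$. Put $\hat\Sigma=n^{-1}\sum_{t\in\mathcal T_k}\zeta_t\zeta_t^\top$ and $\Sigma=\mathbb E\hat\Sigma$. Since $\xi_t$ is independent of $x_t$, we have $I\preceq\Sigma\preceq CI$. Orthogonality of martingale increments gives
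$$\mathbb E\langle N_k,U\rangle^2=n^{-1}\operatorname{tr}(U\Sigma U^\top)\le C\|U\|_F^2/n .$$

Fix a unit vector $v$ and $\eta\in(0,1]$. By (10), the vector $Y=(\langle v,\zeta_t\rangle)_{t\in\mathcal T_k}$ has the form $y+M\omega$, where $\omega$ is standard Gaussian, $\|y\|^2\le n$, and $\|M\|\le1+C\sum_j\|F^j\|\le C$. The Hanson–Wright inequality (Vershynin, 2018, Theorem 6.2.1) states that
$$\mathbb P(|\omega^\top S\omega-\operatorname{tr}S|>r)\le2\exp\big(-c\min\{r^2/\|S\|_F^2,\ r/\|S\|\}\big).$$
Apply it to $S=M^\top M$, which has rank at most $n$. The cross term $2\langle y,M\omega\rangle$ is Gaussian with variance at most $Cn$. Therefore
$$\mathbb P\big(|v^\top(\hat\Sigma-\Sigma)v|>\eta\big)\le4e^{-cn\eta^2}. \tag{11}$$
The unit sphere of an $r$-dimensional subspace has a $1/4$-net of size at most $9^r$. The supremum of the modulus of a quadratic form on the sphere is at most twice its maximum on the net. So on any fixed subspace of dimension at most $r$,
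$$|v^\top(\hat\Sigma-\Sigma)v|\le2\eta\|v\|^2\ \text{ for all }v,\quad\text{except with probability }4\cdot9^re^{-cn\eta^2}. \tag{12}$$

(a) For real $a$, the variable $\exp(a\sum_tw_{t,i}Y_t-a^2\|Y\|^2/2)$ has mean one. By (11), $\|Y\|^2\le Cn$ except with probability $4e^{-cn}$. A Chernoff bound gives $\mathbb P(|(N_kv)_i|>\eta)\le6e^{-cn\eta^2}$. The columns of $\Lambda_k^\top$ have norm at most $C$, so (a) fails with probability at most $6D^2e^{-cC_1^2\ell}$.

(b) Put $\Xi=\Lambda_k(\hat\Sigma-\Sigma)\Lambda_k^\top$. Apply (12), with $\eta=c\sqrt s\lambda_k$, to the images under $\Lambda_k^\top$ of all coordinate subspaces of dimension $\min\{2s,D\}$. Except with probability $4(9D)^{2s}e^{-cC_1^2s\ell}$, all $s$-sparse vectors $v',v''$ then satisfy
$$|v'^\top\Xi v''|\le\sqrt s\lambda_k\|v'\|\|v''\|/49 .$$
Split $v\in\mathcal K$ into pieces $v^{(1)},v^{(2)},\dots$ of $s$ coordinates each, in decreasing order of modulus. Then $\sum_j\|v^{(j)}\|\le\|v\|+\|v\|_1/\sqrt s\le7\|v\|$, so $|v^\top\Xi v|\le\sqrt s\lambda_k\|v\|^2$. Since $Z_k=\Lambda_k\hat\Sigma\Lambda_k^\top$ and $\Sigma\succeq I$, (b) follows.

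(c) As $\Delta$ ranges over $V$, each row of $\Delta\Lambda_k$ ranges over a subspace of dimension at most $s$. Apply (12) with $\eta=1/4$ to these $d$ subspaces. Property (c) fails with probability at most $4d\,9^se^{-cn}$.

For large $C_1$ and $C_2$, the three failure probabilities sum to at most $(DT)^{-10}$. $\square$

### B.4 Proof of Lemma 5.10

Write $\lambda=\lambda_k$ and $v=\mathrm{Lasso}_k(i,S)-\theta$. Comparing the objective at $\theta+v$ and at $\theta$ gives
$$\tfrac12v^\top Z_kv\le\langle g,v\rangle+\lambda\sum_{j\notin S}\big(|\theta_j|-|\theta_j+v_j|\big). \tag{13}$$
Let $S'=S\cup\operatorname{supp}\theta$. The right side of (13) is non-negative and at most $\frac32\lambda\|v_{S'}\|_1-\frac12\lambda\|v_{S'^c}\|_1$. Hence $\|v\|_1\le4\sqrt{2s}\|v\|$, and $v\in\mathcal K$.

In the right side of (13), a coordinate $j\in J$ contributes at most $\frac32\lambda|v_j|$. A coordinate $j\notin S\cup J$ contributes at most $\frac\lambda2|v_j|+\lambda(2|\theta_j|-|v_j|)\le2\lambda|\theta_j|$. Therefore
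$$\frac\mu2\|v\|^2\le b\|v\|+2\lambda\|\theta_{(S\cup J)^c}\|_1,\qquad b=\|g_S\|+\tfrac32\lambda\sqrt{|J|}.$$
The claim follows from $b\|v\|\le\mu\|v\|^2/4+b^2/\mu$. $\square$

### B.5 Proof of Lemma 5.11

**Screening.** We have $\|\Lambda_0^{-1}\|\le2\sqrt\kappa$. On $\mathcal E_0$, property (b) and (3) allow us to apply Lemma 5.10 with $\mu=1/(8\kappa)$. Taking $S=\emptyset$ and $J=\operatorname{supp}\theta$ shows that each row has error at most $24\kappa\sqrt s\lambda_0\le\tau/2$.

Thresholding therefore removes every zero entry of $\Theta$ and keeps every entry of modulus greater than $\tau$. In Option I, this gives $\hat{\mathcal M}=\Theta+V$. The matrix $\hat\Theta_1-\Theta$ is supported on the support of $\Theta$, and its entries have modulus at most $\tau$. Its absolute row sums are at most $s\tau$ and its absolute column sums at most $s'\tau$. So its operator norm is at most $\tau\sqrt{ss'}\le\varepsilon$, and $\Theta\in\mathcal B$.

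**The safeguard.** On $\mathcal G_1$, every $\hat\Theta_k$ is within $2\varepsilon$ of $\Theta$. By Lemma 5.8 and (7), $\|K_k\|\le2\kappa$, and all the matrices $A+BK_k$ with $k\ge1$ contract the same norm. Together with the stability of $K_0$, this gives $\|x_t\|\le C\max_{j<t}(\|w_j\|+\|\xi_j\|)$. For large $C_0$, the hypotheses of Lemma 5.9 therefore hold on $\mathcal G_k$.

Let $\mathcal G$ be the event that $\mathcal G_{\bar k}$ holds and that $\rho:=\max_{t<T}(\|w_t\|+\|\xi_t\|)\le12\sqrt{D\ell}$. On $\mathcal G$, the safeguard is never triggered. Lemma 5.9 and a Gaussian tail bound give $\mathbb P(\mathcal G^c)\le(DT)^{-9}$.

With the safeguard in place, $\|x_t\|+\|u_t\|\le C(\sqrt{D\ell}+\rho)$ always holds. Before the switch, this follows from the tests, and after it, from the stability of $K_0$. So $\sum_t\|u_t-Kx_t\|^2$ has second moment at most $C(DT)^4$. By Cauchy–Schwarz, $\mathcal G^c$ contributes at most $C$ to its expectation.

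**The blocks.** As $\mathcal G\subseteq\mathcal G_k$, it remains to bound the control error in block $k$ on $\mathcal G_k$, without the safeguard. By (10),
$$\mathbb E\Big[\sum_{t=t_k}^{t_{k+1}-1}\|u_t-Kx_t\|^2\ \Big|\ \mathcal F_k\Big]\le Cn_k\big(\|K_k-K\|_F^2+m\sigma_k^2\big)+C\|x_{t_k}\|^2 .$$
For $k=0$, this is at most $Cmn_0$. For $k\ge1$, applying (10) in block $k-1$ gives $\mathbb E[\mathbf 1_{\mathcal G_k}\|x_{t_k}\|^2]\le Cd$. Since $d\bar k\le CDn_0$, Lemma 5.7 completes the proof. $\square$

### B.6 Proof of Lemma 5.12

On $\mathcal G_k$, we have $\hat V=V$, and Lemma 5.8 gives
$$\|K_k-K\|_F+\|P_kL_k-PL\|_F\le Ce_k . \tag{14}$$
Let $\Delta=\Delta_{k+1}$. It lies in $V$ and has norm at most $2\varepsilon$. Since $\Theta$ is feasible for the least squares problem,
$$\operatorname{tr}(\Delta Z_k\Delta^\top)\le2\langle N_k,\Delta\Lambda_k\rangle .$$
Let $\Pi_k$ be the Frobenius projection onto $V\Lambda_k$. This space is $\mathcal F_k$-measurable and has dimension at most $p$. On $\mathcal E_k$, property (c) gives $\|\Delta\Lambda_k\|_F\le4\|\Pi_kN_k\|_F$. Lemma 5.9, applied to an orthonormal basis of the space, gives $\mathbb E[\|\Pi_kN_k\|_F^2\mid\mathcal F_k]\le Cp/n_k$.

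Now $\Delta\Lambda_k=[\Delta\Gamma_k\ \ \sigma_k\Delta_B]$. By (14) and the definition of $\psi_k$,
$$e_{k+1}\le\|\Delta\Gamma_k\|_F+\|\Delta_B^\top P_kL_k\|_F+C\|\Delta_B\|e_k\le\big(1+\psi_k(\sigma_k)\big)\|\Delta\Lambda_k\|_F+\tfrac14e_k,$$
provided that $\varepsilon_0$ is small. Squaring and taking conditional expectations proves the recursion.

For the bounds on $\psi_k$, let $\Delta\in V$ be arbitrary. The first bound follows from $\|P_kL_k\|\le C$. If $\chi<\infty$, then two applications of (14) give
$$\|\Delta_B^\top P_kL_k\|_F\le\chi\|\Delta\Gamma\|_F+Ce_k\|\Delta_B\|_F\le\chi\|\Delta\Gamma_k\|_F+C(1+\chi)e_k\|\Delta_B\|_F ,$$
which proves the second. If $\varepsilon\le\varepsilon_0\phi$, then Lemma 5.8 gives $\|K_k-K\|\le C\varepsilon\le\phi/2$. Hence $\|\Delta\Gamma_k\|_F\ge\phi\|\Delta\|_F/2$, which proves the third. $\square$
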